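\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{remark}[lemma]{Remark}

\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\abs}{abs}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Tan}{Tan}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{An Elementary Approach to Smoothed Distance Kernels\\
and Their MMD Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

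\begin{document}
\maketitle

\begin{abstract}
The negative distance kernel $-\|x-y\|$ is a popular choice in maximum mean
discrepancies (MMDs), but its kink on the diagonal puts it outside the standard
theory of Wasserstein gradient flows. Rux, Quellmalz and Steidl removed the kink
by mollifying the absolute value and applying a Riemann--Liouville integral.
Their main theorem says that the resulting function is conditionally positive
definite of order one, grows almost linearly and has a Lipschitz gradient. Its
proof rests on generalized Fourier transforms and a Bochner theorem for them.
In this paper, we prove the full theorem using only calculus and Tonelli's
theorem. We write the function as the expected distance of two real random
variables and read off all assertions from three scalar identities. This also
lowers the Lipschitz constant in $\R^d$ by the factor $d^{3/2}$ to its optimal
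value. The same identities show that the kernel is characteristic and lead to the
convergence guarantees for its MMD flow.
\end{abstract}

\section{Introduction}
The MMD of the kernel $-\|x-y\|$ is known in statistics as the energy distance
\cite{SR2013}. Since this kernel is an average of one-dimensional ones, its sums
can be evaluated quickly by slicing \cite{H2024}, which has been exploited in
generative modeling \cite{HWAH2024}. For a description of all translation
invariant MMDs by spectral measures, see \cite{MD2024}.

Wasserstein gradient flows of MMDs are covered by \cite{AGS2008,AKSG2019} when
the kernel has a Lipschitz gradient. The distance kernel requires other tools.
Its flows were analyzed on the line via quantile functions in \cite{DSBHS2026},
and in higher dimensions for $L^p$ densities and for particle systems in
\cite{RSW2026}. Alternatively, one can change the kernel. Rux, Quellmalz and
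Steidl \cite{RQS} constructed a smoothed negative norm $\Phi$ which still has a
simple sliced form. Their main theorem \cite[Thm.~4.9]{RQS} lists six properties
of $\Phi$. They go on to show that the associated kernel is characteristic and
that its MMD flow exists and is approximated by Euler schemes.

The substantial part of their theorem is the conditional positive definiteness of
$\Phi$. In \cite{RQS}, which contains the only proof known to us, it is reached in
four steps: the generalized Fourier transform of the absolute value
\cite[Thm.~8.16]{W2004}, a convolution theorem for such transforms, the
corresponding Bochner theorem \cite[Thm.~8.12]{W2004}, and a transfer from $\R$
to $\R^d$. The characteristic property needs a further limit argument with
Gaussian test functions, because a generalized Fourier transform is defined only
by duality.

In this paper, we show that none of this Fourier theory is needed. We start from
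\[
\Phi(x)=-\E\,|\langle\xi,x\rangle-T|,
\]
where $\xi$ is a random direction and the density of $T$ is the mollifier, and
take expectations in elementary identities for the absolute value. One of them
turns the quadratic form of $\Phi$ into an integral of squares. A second gives the
sign and the growth of $\Phi$, and a third its Hessian. All of them hold
pointwise, so no test functions appear. We work under the assumptions of
\cite{RQS} and use no result from that paper.

The ingredients are classical. Cosine integrals for functions of negative type go
back to Schoenberg and von Neumann \cite{NS1941} and are a standard tool for
energy distances \cite{SR2013}. Taking their expectation is a familiar way to
express absolute moments by characteristic functions, see, e.g., \cite{BE1965}.
Our feature map has the form studied in \cite{MD2024}, and the passage from
compact support to the characteristic property appears in
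\cite[Cor.~10]{SGFSL2010} and in \cite{RQS}. From \cite{RQS} we also keep the idea
of averaging inequalities and derivatives over the sphere, as well as formula
\eqref{eq:second}. Our contribution is the shorter route and the sharp constant.

The outline is as follows. Section~\ref{sec:pre} fixes the notation and recalls
two facts from calculus. Section~\ref{sec:abs} contains the three identities, and
Section~\ref{sec:norm} the main theorem. The remaining sections draw
consequences: Section~\ref{sec:mmd} treats the kernel and its MMD, and
Section~\ref{sec:wgf} the gradient flow. The proofs are collected in
Appendix~\ref{app:proofs}.

\section{Preliminaries}\label{sec:pre}
Throughout, $d\ge2$ and $n\in\N=\{0,1,\ldots\}$. We write $\abs(t)\coloneqq|t|$ and
$t_+\coloneqq\max\{t,0\}$. The \emph{Fourier transform} of a finite signed measure is
$\hat\mu(\omega)\coloneqq\int\e^{-2\pi\ii\langle\omega,x\rangle}\d\mu(x)$, and likewise
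for an integrable function. A continuous, even function $\Phi\colon\R^d\to\R$ is
\emph{conditionally positive definite of order one} if
\[
\sum_{j,k=1}^N a_j\bar a_k\,\Phi(x_j-x_k)\ge0
\quad\text{whenever}\quad x_j\in\R^d,\ a_j\in\C,\ \sum_{j=1}^N a_j=0.
\]

The first fact from calculus is
\begin{equation}\label{eq:cos}
|t|=\int_\R\frac{1-\cos(2\pi rt)}{2\pi^2r^2}\d r,\qquad t\in\R.
\end{equation}
For $t\neq0$, the substitution $z=2\pi|t|r$ reduces it to the classical integral
$\int_\R(1-\cos z)z^{-2}\d z=\pi$.

The second one concerns a random vector $\xi$ that is uniformly distributed on the
sphere $\mathbb S^{d-1}$, whose area is $w_{d-1}=2\pi^{d/2}/\Gamma(\frac d2)$. The angle
between $\xi$ and the first axis has the density
$\frac{w_{d-2}}{w_{d-1}}\sin^{d-2}\theta$ on $[0,\pi]$. Hence $|\xi_1|$ has the density
\begin{equation}\label{eq:density}
c_d\,(1-t^2)^{\frac{d-3}{2}},\qquad t\in[0,1),\qquad c_d\coloneqq\frac{2w_{d-2}}{w_{d-1}}.
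\end{equation}
By rotation invariance, $\langle\xi,x\rangle$ has the same law as $\|x\|\xi_1$. Using
\eqref{eq:density} and $\sum_i\xi_i^2=1$, respectively, we get
\begin{equation}\label{eq:moments}
\E|\langle\xi,x\rangle|=C_d\|x\|,\qquad
\E\langle\xi,x\rangle^2=\frac{\|x\|^2}{d},\qquad
C_d\coloneqq\frac{c_d}{d-1}=\frac{\Gamma(\frac d2)}{\sqrt\pi\,\Gamma(\frac{d+1}2)}.
\end{equation}

\section{Smoothed Absolute Value as an Expectation}\label{sec:abs}
The mollifiers admitted in \cite{RQS} form the set
\[
\mathcal U^n(\R)\coloneqq\Big\{u\in\mathcal C_c^n(\R): u\text{ even},\ u\ge0,\
\hat u\ge0,\ \int_\R u(t)\d t=1\Big\},
\]
where $\mathcal C_c^n$ stands for compactly supported, $n$ times continuously
differentiable functions. For example, $(1-|t|)_+$ belongs to $\mathcal U^0(\R)$.
From now on, we fix $u\in\mathcal U^n(\R)$ and a random variable $T$ with density $u$,
independent of $\xi$. The smoothed absolute value is then
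\[
g(s)\coloneqq(\abs*u)(s)=\E|s-T|.
\]

\begin{lemma}\label{lem:three}
The function $g$ is even, belongs to $\mathcal C^{n+2}(\R)$, and satisfies for all $s\in\R$
\begin{align}
g(s)&=\int_\R\frac{1-\hat u(r)\cos(2\pi rs)}{2\pi^2r^2}\d r,\label{eq:spectral}\\
g(s)&=\E\max\{|s|,|T|\},\label{eq:max}\\
g''(s)&=2u(s).\label{eq:second}
\end{align}
The integrand in \eqref{eq:spectral} is nonnegative, so the integral converges absolutely.
\end{lemma}

\section{Smoothed Euclidean Norm as an Expectation}\label{sec:norm}
The smoothed negative norm of \cite{RQS} is the Riemann--Liouville integral
\begin{equation}\label{eq:def}
\Phi(x)\coloneqq-c_d\int_0^1(\abs*u)(t\|x\|)\,(1-t^2)^{\frac{d-3}{2}}\d t,\qquad x\in\R^d.
\end{equation}
Its weight is the density \eqref{eq:density}. Since $g$ is even, this means that
\begin{equation}\label{eq:Phi}
\Phi(x)=-\E\,g(\langle\xi,x\rangle)=-\E\,|\langle\xi,x\rangle-T|.
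\end{equation}
In particular, $\Phi$ is even and, by the triangle inequality and
\eqref{eq:moments}, $C_d$-Lipschitz. Inserting the three identities into
\eqref{eq:Phi} gives the main theorem: \eqref{eq:spectral} yields i),
\eqref{eq:max} yields ii) and iii), and \eqref{eq:second} yields the rest.

\begin{theorem}\label{thm:main}
Let $d\ge2$, $n\in\N$, $u\in\mathcal U^n(\R)$ and $\ell\coloneqq2\|u\|_\infty/d$. Then the
following holds for $\Phi$ from \eqref{eq:def}:
\begin{enumerate}[label=\roman*)]
\item $\Phi$ is conditionally positive definite of order one;
\item $\Phi<0$ on $\R^d$;
\item $\Phi(x)=-C_d\|x\|+\varphi(\|x\|)$, where $\varphi\colon\R\to\R$ is continuous and
$\varphi(s)=\mathcal O(1/|s|)$ as $|s|\to\infty$;
\item $\Phi\in\mathcal C^{n+2}(\R^d)$;
\item $\nabla\Phi$ is $\ell$-Lipschitz;
\item $\Phi$ is concave and $(-\ell)$-convex, the latter meaning that
$\Phi+\frac\ell2\|\cdot\|^2$ is convex.
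\end{enumerate}
\end{theorem}

This contains \cite[Thm.~4.9]{RQS}, where v) and vi) are stated with the larger constant
\[
L\coloneqq2\sqrt d\,\|u\|_\infty=d^{3/2}\ell.
\]

\begin{remark}\label{rem:sharp}
For every $d$ and $u$, the constant $\ell$ in v) and vi) is the smallest possible.
\end{remark}

\section{Feature Map and Maximum Mean Discrepancy}\label{sec:mmd}
We turn to the \emph{smoothed distance kernel}
\begin{equation}\label{eq:K}
K(x,y)\coloneqq\Phi(x-y)-\Phi(x)-\Phi(y).
\end{equation}
Formula \eqref{eq:spectral} exhibits it as an inner product. For this, we define a
positive measure $\Lambda$ on $\R^d\setminus\{0\}$ and functions $\psi_x$, $x\in\R^d$, by
\[
\mathrm d\Lambda(\omega)\coloneqq
\frac{\hat u(\|\omega\|)}{\pi^2w_{d-1}\|\omega\|^{d+1}}\d\omega,
\qquad
\psi_x(\omega)\coloneqq1-\e^{-2\pi\ii\langle\omega,x\rangle}.
\]

\begin{proposition}\label{prop:feature}
For all $x,y\in\R^d$, we have $\|\psi_x\|_{L^2(\Lambda)}^2\le2C_d\|x\|$ and
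\begin{equation}\label{eq:feature}
K(x,y)=\langle\psi_x,\psi_y\rangle_{L^2(\Lambda)}+|\Phi(0)|.
\end{equation}
In particular, $K$ is a positive definite kernel with $K(x,x)\le2C_d\|x\|+|\Phi(0)|$.
Moreover, $\nabla K$ is $2\ell$-Lipschitz on $\R^{2d}$.
\end{proposition}

As $2\ell\le L$ for $d\ge2$, this includes \cite[Cor.~5.2]{RQS}.

Let $\mathcal H_K$ be the reproducing kernel Hilbert space of $K$, and let
$\mathcal M_{1/2}(\R^d)$ consist of the finite signed measures with
$\int\|x\|^{1/2}\d|\mu|(x)<\infty$. Every $h\in\mathcal H_K$ is continuous with
$|h(x)|\le\|h\|_{\mathcal H_K}\sqrt{K(x,x)}$. Therefore $h\mapsto\int h\d\mu$ is a bounded
functional for $\mu\in\mathcal M_{1/2}(\R^d)$. Its Riesz representative
$m_\mu=\int K(\cdot,y)\d\mu(y)$ is the \emph{kernel mean embedding} of $\mu$, and
\begin{equation}\label{eq:kme}
\|m_\mu\|_{\mathcal H_K}^2=\int m_\mu\d\mu=\iint K(x,y)\d\mu(x)\d\mu(y).
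\end{equation}
The \emph{MMD} is $\mathcal D_K(\mu,\nu)\coloneqq\|m_\mu-m_\nu\|_{\mathcal H_K}$. It is a metric
precisely when $\mu\mapsto m_\mu$ is injective, in which case $K$ is called
\emph{characteristic}. Integrating \eqref{eq:feature}, we recover \cite[Prop.~6.1]{RQS}.

\begin{corollary}\label{cor:char}
Every $\mu\in\mathcal M_{1/2}(\R^d)$ satisfies
\begin{equation}\label{eq:mmd}
\|m_\mu\|_{\mathcal H_K}^2
=\int|\mu(\R^d)-\hat\mu(\omega)|^2\d\Lambda(\omega)+|\Phi(0)|\,\mu(\R^d)^2,
\end{equation}
and $K$ is characteristic on $\mathcal M_{1/2}(\R^d)$.
\end{corollary}

\section{Application to Wasserstein Gradient Flows}\label{sec:wgf}
Let $\mathcal P_2(\R^d)$ be the space of probability measures with finite second moment,
equipped with the Wasserstein distance $W_2$. We use the notions of
\cite{AGS2008}. The \emph{tangent space} $\Tan_\mu$ is the closure of
$\{\nabla\zeta:\zeta\in\mathcal C_c^\infty(\R^d)\}$ in $L^2(\mu;\R^d)$. A field
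$w\in L^2(\mu;\R^d)$ lies in the \emph{subdifferential} $\partial G(\mu)$ of
$G\colon\mathcal P_2(\R^d)\to\R$ if
\[
G(\eta)-G(\mu)\ge\inf_\pi\int\langle w(x),y-x\rangle\d\pi(x,y)+o(W_2(\mu,\eta)),
\]
where $\pi$ runs through the optimal couplings of $\mu$ and $\eta$. A
\emph{Wasserstein gradient flow} of $G$ is a continuous curve $(\gamma_t)_{t\ge0}$ in
$\mathcal P_2(\R^d)$ that weakly solves $\partial_t\gamma_t+\nabla\cdot(v_t\gamma_t)=0$,
where $t\mapsto\|v_t\|_{L^2(\gamma_t)}$ is locally square integrable and
$-v_t\in\partial G(\gamma_t)\cap\Tan_{\gamma_t}$ for a.e.\ $t>0$. The tangency condition
selects the velocity field of minimal norm \cite[Prop.~8.4.5]{AGS2008}.

Fix a target $\nu\in\mathcal P_2(\R^d)$. Since $\mu-\nu$ has mass zero for
$\mu\in\mathcal P_2(\R^d)$, the last two terms in \eqref{eq:K} drop out of
\begin{align}
G(\mu)&\coloneqq\tfrac12\mathcal D_K^2(\mu,\nu)
=\frac12\iint\Phi(x-y)\d(\mu-\nu)(x)\d(\mu-\nu)(y),\label{eq:G}\\
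v[\mu](x)&\coloneqq-\int\nabla_xK(x,y)\d(\mu-\nu)(y)
=-\int\nabla\Phi(x-y)\d(\mu-\nu)(y).\notag
\end{align}
Thus $K(x,y)$ and $\Phi(x-y)$ lead to the same flow. We call $G$
\emph{$\lambda$-convex along all couplings} if, for all square integrable random
vectors $X,Z$, the function
\[
\theta\mapsto G\big(\operatorname{law}(X+\theta Z)\big)-\tfrac\lambda2\theta^2\,\E\|Z\|^2
\]
is convex on $[0,1]$. Convexity of this kind is studied for MMDs in
\cite{AKSG2019,BAM2026}. For our $G$, the value $\lambda=-2L$ was obtained along
generalized geodesics in \cite[App.~D]{RQS}.

\begin{proposition}\label{prop:G}
The functional $G$ in \eqref{eq:G} is Lipschitz with respect to $W_2$ and
$(-\ell)$-convex along all couplings. Further,
$-v[\mu]\in\partial G(\mu)\cap\Tan_\mu$ for all $\mu\in\mathcal P_2(\R^d)$.
\end{proposition}

We construct the flow and estimate the forward Euler error directly. For uniqueness
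and for the backward scheme we quote, as does \cite{RQS}, the general theory.
Generalized geodesics are curves of the form $\operatorname{law}(X+\theta Z)$, so the
following is a special case of \cite[Thm.~11.2.1]{AGS2008}.

\begin{theorem}\label{thm:ags}
Let $G\colon\mathcal P_2(\R^d)\to[0,\infty)$ be continuous and $\lambda$-convex along all
couplings for some $\lambda\in\R$. Then exactly one Wasserstein gradient flow of $G$
starts in a given $\mu\in\mathcal P_2(\R^d)$. As $\tau\to0$, it is the locally uniform
limit of the piecewise constant interpolations of the backward Euler scheme
\begin{equation}\label{eq:jko}
\eta^{(0)}\coloneqq\mu,\qquad
\eta^{(k+1)}\in\argmin_{\eta\in\mathcal P_2(\R^d)}
\Big\{G(\eta)+\frac1{2\tau}W_2^2(\eta,\eta^{(k)})\Big\}.
\end{equation}
\end{theorem}

The interpolated forward Euler scheme with step size $\tau>0$ moves along the descent
direction $v$:
\[
\gamma_0^\tau\coloneqq\mu,\qquad
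\gamma_t^\tau\coloneqq\big(\id+(t-k\tau)\,v[\gamma^\tau_{k\tau}]\big)_\#\gamma^\tau_{k\tau},
\qquad t\in(k\tau,(k+1)\tau],\quad k\in\N,
\]
where $\#$ denotes the pushforward. We arrive at \cite[Cor.~7.2]{RQS} with an explicit
error bound.

\begin{corollary}\label{cor:flow}
For all $\mu,\nu\in\mathcal P_2(\R^d)$, the functional \eqref{eq:G} has a unique
Wasserstein gradient flow with $\gamma_0=\mu$. Its velocity is $v[\gamma_t]$, and each
$\gamma_t$ is a pushforward of $\mu$, so that empirical measures stay empirical. The
scheme \eqref{eq:jko} converges to this flow, and
\[
W_2(\gamma_t^\tau,\gamma_t)\le2C_d\,(\e^{3\ell t}-1)\,\tau
\qquad\text{for all }t\ge0,\ \tau>0.
\]
\end{corollary}

\section{Conclusions}
Viewing the smoothed norm as an expected distance reduces its analysis to three
identities on the real line. They replace the generalized Fourier calculus, both in
the main theorem and in the proof that the kernel is characteristic. They also show
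that, for a fixed mollifier, the Lipschitz constant of the gradient decays like $1/d$,
whereas the earlier bound grows like $\sqrt d$. Whether this gives a useful rule for
choosing step sizes in high dimensions remains to be tested numerically.

\appendix
\section{Proofs}\label{app:proofs}

\subsection*{Proofs from Section \ref{sec:abs}}
\begin{proof}[Proof of Lemma \ref{lem:three}]
Put $t=s-T$ in \eqref{eq:cos} and take the expectation. The integrand is nonnegative,
so Tonelli's theorem applies, and \eqref{eq:spectral} follows from
\[
\E\cos(2\pi r(s-T))=\operatorname{Re}\big(\e^{2\pi\ii rs}\,\hat u(r)\big)
=\hat u(r)\cos(2\pi rs).
\]
Since $T$ and $-T$ have the same law, $|s-t|+|s+t|=2\max\{|s|,|t|\}$ gives
\eqref{eq:max}, and $g$ is even. Finally, $|s-t|=s-t+2(t-s)_+$ and $\E T=0$ give
$g(s)=s+2\int_s^\infty(t-s)u(t)\d t$. Differentiating twice yields \eqref{eq:second},
whence $g\in\mathcal C^{n+2}(\R)$.
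\end{proof}

\subsection*{Proofs from Section \ref{sec:norm}}
\begin{proof}[Proof of Theorem \ref{thm:main}]
i) Let $\sum_ja_j=0$ and $s_j\coloneqq\langle\xi,x_j\rangle$. We insert \eqref{eq:spectral}
into the quadratic form of $-g$ and sum under the integral. The constant $1$ in the
numerator cancels because $\sum_{j,k}a_j\bar a_k=0$, and the addition theorem for the
cosine leaves
\[
-\sum_{j,k}a_j\bar a_k\,g(s_j-s_k)
=\int_\R\bigg(\Big|\sum_ja_j\cos(2\pi rs_j)\Big|^2
+\Big|\sum_ja_j\sin(2\pi rs_j)\Big|^2\bigg)\frac{\hat u(r)}{2\pi^2r^2}\d r\ge0.
\]
By \eqref{eq:Phi}, the expectation of the left-hand side is
$\sum_{j,k}a_j\bar a_k\Phi(x_j-x_k)$.

\smallskip\noindent
ii), iii) By \eqref{eq:Phi} and \eqref{eq:max},
\[
-\Phi(x)=\E\max\{\|x\|\,|\xi_1|,|T|\}\ge\E|T|>0.
\]
With $\max\{a,b\}=a+(b-a)_+$ and \eqref{eq:moments}, this is the decomposition in iii)
for the continuous function $\varphi(s)\coloneqq-\E(|T|-|s\xi_1|)_+$. If
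$\supp u\subseteq[-R,R]$, then
\[
|\varphi(s)|\le R\;\mathbb P\big(|\xi_1|\le R/|s|\big)=\mathcal O(1/|s|),
\]
since the density \eqref{eq:density} is bounded near zero.

\smallskip\noindent
iv)--vi) As $g\in\mathcal C^{n+2}(\R)$ and the sphere is compact, we may differentiate
$\E\,g(\langle\xi,x\rangle)$ under the expectation $n+2$ times, which proves iv). By
\eqref{eq:second} and \eqref{eq:moments}, the Hessian satisfies
\begin{equation}\label{eq:hessian}
h^\top\nabla^2\Phi(x)\,h=-2\,\E\big[u(\langle\xi,x\rangle)\,\langle\xi,h\rangle^2\big]
\in\big[-\ell\|h\|^2,\,0\big],\qquad x,h\in\R^d.
\end{equation}
So all its eigenvalues lie in $[-\ell,0]$, and this gives v) and vi).
\end{proof}

\begin{proof}[Proof of Remark \ref{rem:sharp}]
By \eqref{eq:spectral} and $\hat u\ge0$, the second difference
\[
g(s+\delta)-2g(s)+g(s-\delta)
=\int_\R\cos(2\pi rs)\,\big(1-\cos(2\pi r\delta)\big)\frac{\hat u(r)}{\pi^2r^2}\d r
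\]
is largest at $s=0$. Dividing by $\delta^2$ and letting $\delta\to0$, we find
$u(0)=\|u\|_\infty$. Now \eqref{eq:hessian} gives $\nabla^2\Phi(0)=-\ell I$.
\end{proof}

\subsection*{Proofs from Section \ref{sec:mmd}}
\begin{proof}[Proof of Proposition \ref{prop:feature}]
By \eqref{eq:Phi}, \eqref{eq:spectral} and polar coordinates $\omega=r\xi$,
\[
\Phi(0)-\Phi(x)
=\E\int_0^\infty\big(1-\cos(2\pi r\langle\xi,x\rangle)\big)\frac{\hat u(r)}{\pi^2r^2}\d r
=\int\operatorname{Re}\psi_x\d\Lambda.
\]
Since $|\psi_x|^2=2\operatorname{Re}\psi_x$ and $\Phi$ is $C_d$-Lipschitz, we get
$\|\psi_x\|_{L^2(\Lambda)}^2\le2C_d\|x\|$. Hence
$\psi_x\overline{\psi_y}=\psi_x+\psi_{-y}-\psi_{x-y}$ is $\Lambda$-integrable. Its imaginary
part is odd and integrates to zero, while its real part integrates to
$\Phi(0)-\Phi(x)-\Phi(y)+\Phi(x-y)$. As $\Phi(0)<0$, this is \eqref{eq:feature}.

The second derivative of $K$ at $(x,y)$ in the direction $(h,k)$ equals
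\[
(h-k)^\top\nabla^2\Phi(x-y)(h-k)-h^\top\nabla^2\Phi(x)h-k^\top\nabla^2\Phi(y)k.
\]
By \eqref{eq:hessian}, it lies between $-\ell\|h-k\|^2$ and $\ell(\|h\|^2+\|k\|^2)$. Thus
the eigenvalues of $\nabla^2K$ lie in $[-2\ell,\ell]$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:char}]
We insert \eqref{eq:feature} into \eqref{eq:kme}. Fubini's theorem applies because
$\int|\psi_x\psi_y|\d\Lambda\le2C_d\|x\|^{1/2}\|y\|^{1/2}$ by the Cauchy--Schwarz
inequality. With $\int\psi_x(\omega)\d\mu(x)=\mu(\R^d)-\hat\mu(\omega)$, we obtain
\eqref{eq:mmd}.

If $m_\mu=0$, then both terms in \eqref{eq:mmd} vanish, so $\mu(\R^d)=0$ and $\hat\mu=0$
holds $\Lambda$-a.e. Since $u$ has compact support and $\hat u(0)=1$, the function
$\hat u$ is entire with isolated zeros. The density of $\Lambda$ is therefore positive
Lebesgue-a.e. The continuous function $\hat\mu$ thus vanishes identically, and $\mu=0$.
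\end{proof}

\subsection*{Proofs from Section \ref{sec:wgf}}
\begin{proof}[Proof of Proposition \ref{prop:G}]
Let $X,Z$ be square integrable with $\operatorname{law}X=\mu$. Take a copy $(X',Z')$ of
$(X,Z)$ and a vector $Y$ with law $\nu$, all three independent. Up to an additive
constant, $q(\theta)\coloneqq G(\operatorname{law}(X+\theta Z))$ equals
\[
\tfrac12\,\E\,\Phi\big(X-X'+\theta(Z-Z')\big)-\E\,\Phi(X-Y+\theta Z).
\]
We may differentiate twice under the expectation, since $\|\nabla\Phi\|\le C_d$ and
$\|\nabla^2\Phi\|\le\ell$. Using that $\nabla\Phi$ is odd, and then \eqref{eq:hessian}, we get
\[
|q'|\le2C_d\,\E\|Z\|,\qquad
q'(0)=-\E\langle v[\mu](X),Z\rangle,\qquad
q''\ge-\tfrac\ell2\,\E\|Z-Z'\|^2\ge-\ell\,\E\|Z\|^2.
\]
The last bound is the asserted convexity. Now let $(X,X+Z)$ realize an optimal coupling
$\pi$ of $\mu$ and $\eta$. Then $|G(\eta)-G(\mu)|\le2C_dW_2(\mu,\eta)$, and Taylor's formula
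gives
\[
G(\eta)-G(\mu)\ge-\int\langle v[\mu](x),y-x\rangle\d\pi(x,y)-\tfrac\ell2W_2^2(\mu,\eta),
\]
so that $-v[\mu]\in\partial G(\mu)$.

Finally, $-v[\mu]=\nabla p$ for the Lipschitz function $p\coloneqq\Phi*(\mu-\nu)\in\mathcal C^1(\R^d)$.
Let $\chi\in\mathcal C_c^\infty(\R^d)$ equal $1$ near zero. The fields
$\nabla(\chi(\cdot/j)\,p)$, $j\ge1$, lie in $\Tan_\mu$ by mollification. They are uniformly
bounded and converge pointwise to $\nabla p$, hence $\nabla p\in\Tan_\mu$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:flow}]
We follow the particles, as is customary for mean-field equations \cite{D1979}. On
$H\coloneqq L^2(\mu;\R^d)$, define $V(X)\coloneqq v[X_\#\mu]\circ X$, that is,
\[
V(X)(a)=\int\nabla\Phi(X(a)-y)\d\nu(y)-\int\nabla\Phi(X(a)-X(b))\d\mu(b).
\]
The map $V\colon H\to H$ is bounded by $2C_d$ and, by Theorem~\ref{thm:main}~v),
$3\ell$-Lipschitz. By the Picard--Lindel\"of theorem, $\dot X_t=V(X_t)$, $X_0=\id$, has a
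global solution in $H$. The curve $\gamma_t\coloneqq(X_t)_\#\mu$ is Lipschitz in $W_2$. For
$\zeta\in\mathcal C_c^\infty((0,\infty)\times\R^d)$, the chain rule gives
\[
\frac{\mathrm d}{\mathrm dt}\int\zeta(t,X_t)\d\mu
=\int\big(\partial_t\zeta+\langle\nabla_x\zeta,v[\gamma_t]\rangle\big)\d\gamma_t.
\]
Integration over $t$ yields the continuity equation with the bounded velocity
$v[\gamma_t]$. By Proposition~\ref{prop:G}, the curve is a gradient flow of $G$, and
Theorem~\ref{thm:ags} provides its uniqueness and the convergence of \eqref{eq:jko}.

Let $X_0^\tau\coloneqq\id$ and $X_t^\tau\coloneqq X^\tau_{k\tau}+(t-k\tau)V(X^\tau_{k\tau})$ for
$t\in(k\tau,(k+1)\tau]$. By induction, $\gamma_t^\tau=(X_t^\tau)_\#\mu$, so that
$W_2(\gamma^\tau_t,\gamma_t)\le\rho(t)\coloneqq\|X_t^\tau-X_t\|_H$. Since
$\|X_t^\tau-X^\tau_{k\tau}\|_H\le2C_d\tau$ on this interval, we have
\[
\rho(t)\le3\ell\int_0^t\big(\rho(s)+2C_d\tau\big)\d s,\qquad t\ge0.
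\]
Gronwall's inequality gives $\rho(t)+2C_d\tau\le2C_d\tau\,\e^{3\ell t}$, which is the
claimed bound.
\end{proof}

\end{document}
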